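# The Exact Coverage Cost of a Buffer Gap in Split Conformal Prediction Under Geometric β-Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recent conformal procedure for the semi-functional partial linear model (SFPLM) discards a buffer of observations before the test point. We show that this buffer makes worst-case marginal coverage worse, and we determine by how much. Consider stationary data with $\beta(j)\le B\rho^j$, a fixed level $1-\alpha$, $n$ calibration points and a buffer of length $g$. With $\ell_n=\log n/\{2\log(1/\rho)\}$, the largest possible coverage shortfall is
$$(1-\alpha)\{\ell_n+\min(g,\ell_n)\}/n+O\big((\log n)^{2/3}/n\big).$$
The upper bound holds for every trained score, and a single process attains it for all $g$. A long buffer therefore asymptotically doubles the worst-case shortfall. We also find the exact constant in the SFPLM with martingale-difference errors. This second result leaves $B$ unrestricted, prescribes a sub-Gaussian law with a positive continuous density for the ideal score, and requires the fitted score to be tie-free and accurate to order $n^{-1/2}$. For marginally Gaussian errors, the buffer then multiplies the worst-case shortfall by about 4.3 when $\alpha=0.1$ and $\rho\le0.36$. For every $\rho$, this factor diverges as $\alpha\to0$.

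**Keywords:** conformal prediction; buffer gap; β-mixing dependence; semi-functional partial linear regression; sharp constants

**MSC:** 62G15; 62G30; 62M10; 60G10

## 1. Introduction

The semi-functional partial linear model [1] relates a response to a vector $X_i$ and a random curve $W_i$ through
$$Y_i=X_i^\top\beta_0+m(W_i)+\varepsilon_i. \tag{1}$$
Allohibi [2] constructs split conformal intervals for this model under geometric β-mixing. One buffer separates training from calibration, and a second separates calibration from the test point. The resulting coverage penalty contains nonparametric estimation errors and a term of order $\log n/\sqrt n$. The simulations in [2] detect no effect of the buffers on coverage. Sharpening the penalty and adjusting the conformal quantile are left open.

Several general guarantees are known. Oliveira et al. [3] bound the coverage loss by concentration arguments. Barber and Pananjady [4] obtain the faster order $\log n/n$ under geometric mixing. For a pretrained score and no buffer, their Corollary 1 gives $(2+o(1))\ell_n/n$. Their lower bound prescribes the value of their penalty, rather than a geometric mixing profile. Related work treats Markov chains [5], the law of calibration-conditional coverage [6] and functional dependence [7]. To our knowledge, the published results identify neither the worst-case constant for this class nor its dependence on the buffer.

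Our contributions are the following.

(i) We find the worst-case undercoverage and, for tie-free scores, overcoverage, including the constants, for every buffer length (Theorem 1). The training buffer does not affect the leading term. The test buffer prescribed in [2] doubles it.

(ii) We find the constant under the martingale error assumption of [2], for a prescribed regular score law and sufficiently accurate scores (Theorem 2). This assumption restricts the observations after the test point more than those before it, so the buffer can cost more than a factor of two.

(iii) We identify the smallest conformal rank that is uniformly valid for large $n$, up to an error $o(\log n)$ (Corollary 1).

These are asymptotic worst-case statements with $\alpha$ and $\rho$ fixed. They do not say that a buffer harms every process.

Sections 2 and 3 give the assumptions and the procedure. Section 4 states the results, Section 5 outlines the proofs, and Section 6 evaluates the constants. Sections 7 and 8 discuss and conclude. Complete proofs are in the Theoretical Supplement.

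## 2. Model, Notation and Assumptions

### 2.1. Data and Dependence

Let $(Z_i)_{i\in\mathbb Z}$ take values in a standard Borel space. The coefficient $\beta(j)$ is the total variation distance between the joint law of $((Z_i)_{i\le0},(Z_i)_{i\ge j})$ and the product of its two marginals.

In model (1), $Z_i=(X_i,W_i,Y_i)$, and the ideal score is $S_i=s^\star(Z_i)=|\varepsilon_i|/\sigma(W_i)$. We write $\widehat s$ for a trained score.

### 2.2. Assumptions

**(A1)** *Geometric mixing.* The sequence is strictly stationary and $\beta(j)\le B\rho^j$ for $j\ge1$, where $B>0$ and $0<\rho<1$.

**(A2′)** *Martingale errors, as in [2].* Given the past and $(X_i,W_i)$, the error $\varepsilon_i$ has mean zero and variance $\sigma^2(W_i)>0$, and is uniformly sub-Gaussian.

**(C1′)** *Score law.* The law $\mu$ of $S_0$ is sub-Gaussian, has second moment one, and has a positive continuous density on $(0,\infty)$.

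**(E)** *Accuracy $e_n$.* With probability tending to one, $|\widehat s(z)-s^\star(z)|\le e_n\{1+s^\star(z)\}$ for almost every $z$ under the law of $Z_0$.

Theorem 1 uses only (A1). The ideal score satisfies (E) with $e_n=0$. For bounded $X$ and polynomial bandwidths, the estimation bounds of [2] give (E) with $e_n$ a negative power of the training size.

### 2.3. Rate Notation

Put
$$\tau=1-\alpha,\qquad \ell_n=\frac{\log n}{2\log(1/\rho)},\qquad \delta_n=\frac{\log^2n}{\sqrt n}.$$
Thus $\rho^{\ell_n}=n^{-1/2}$. Let $q$ be the $\tau$-quantile of $\mu$ and let $\bar p=\min(1,q^{-2})$. Under (C1′), Markov's inequality gives $\bar p>\alpha$. Write $\mathrm{KL}(x\|p)$ for the relative entropy between Bernoulli laws. For $\gamma\in[0,1]$, define
$$x_\gamma=\max\{x\in[\bar p,1]:\gamma\,\mathrm{KL}(x\|\bar p)\le\log(1/\rho)\},\qquad
\Gamma(\gamma)=\bar p-\alpha+\gamma(x_\gamma-\alpha). \tag{2}$$

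## 3. Buffered Conformal Prediction Procedure

The test point is $Z_0$. For an integer $g\ge0$, the calibration indices are $I=\{-g-n,\dots,-g-1\}$. The score $\widehat s$ is fitted by any measurable rule from observations preceding $I$. The training buffer may therefore have any length, including zero.

The test response is covered when $\widehat s(Z_0)$ is at most the $k$-th smallest calibration score. Unless stated otherwise, $k=\lceil\tau(n+1)\rceil$. Denote the probability of coverage by $c_{n,g}$. A score is *tie-free* if the test score almost surely differs from every calibration score.

The procedure of [2] uses a studentized absolute residual, and its buffer rule implies $g\ge6\ell_n$.

## 4. Main Theoretical Results

### 4.1. The Worst Case Under Geometric Mixing

**Theorem 1.** *Fix $\alpha,\rho\in(0,1)$ and $B>0$. There are constants $C,n_0$, depending only on these quantities, such that the following hold for all $n\ge n_0$ and $g\ge0$.*

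*(i) Under (A1), every trained score satisfies*
$$n(c_{n,g}-\tau)\ge-(1-\alpha)(\ell_n+g\wedge\ell_n)-C(\log n)^{2/3}.$$
*Every tie-free trained score also satisfies*
$$n(c_{n,g}-\tau)\le\alpha(\ell_n+g\wedge\ell_n)+C(\log n)^{2/3}.$$

*(ii) For each inequality, there are a process satisfying (A1) and a tie-free score, neither depending on $n$ or $g$, that attain it up to $O((\log n)^{2/3})$.*

**Corollary 1.** *For all sufficiently large $n$, the rank*
$$k=\big\lceil(1-\alpha)(n+\ell_n+g\wedge\ell_n)+(\log n)^{3/4}\big\rceil$$
*gives coverage at least $1-\alpha$, uniformly over (A1), trained scores and $g$. This fails if the last term is subtracted instead of added.*

### 4.2. The Worst Case Under Martingale Errors

**Theorem 2.** *Fix $\alpha,\rho$ and a law $\mu$ as in (C1′). Consider SFPLMs that satisfy (A2′), satisfy (A1) for some finite $B$, and have ideal score law $\mu$. Suppose $(g_n\wedge\ell_n)/\ell_n\to\gamma$, and put $\Lambda_n=n(\tau-c_{n,g_n})/\ell_n$.*

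*(i) In every such model, (E) with $e_n\to0$ implies $\limsup\Lambda_n\le\Gamma(\gamma)$.*

*(ii) For every $\epsilon>0$, there is such a model, not depending on $n$, in which every tie-free score satisfying (E) with $e_n=O(n^{-1/2})$ has $\liminf\Lambda_n\ge\Gamma(\gamma)-\epsilon$.*

*(iii) For every $a>0$, there is such a model in which every tie-free score satisfying (E) with $e_n=O(n^{-a})$ has $\liminf\Lambda_n>0$.*

*In the models of (ii) and (iii), the ideal score and all studentized absolute residual scores are tie-free.*

**Corollary 2.** *In the setting of Theorem 2, for the ideal score, a buffer $g_n\ge\ell_n$ multiplies the worst-case constant by*
$$\frac{\Gamma(1)}{\Gamma(0)}=1+\frac{x_1-\alpha}{\bar p-\alpha}.$$
*This factor equals two if $q\le1$ and exceeds two if $q>1$. For fixed $\mu$ and $\rho$, it tends to infinity as $\alpha\to0$.*

### 4.3. A Representation of the Coverage Error

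Attach independent uniform variables $V_i$ to the observations; this preserves (A1). For a score $s$, write $i\prec j$ if $(s(Z_i),V_i)$ precedes $(s(Z_j),V_j)$ lexicographically. If $F_s$ is the marginal distribution function of the score, set
$$U_i=(1-V_i)F_s(s(Z_i)-)+V_iF_s(s(Z_i)).$$
For fixed $s$, each $U_i$ is uniform. Define
$$R_A=\#\{i\in A:i\prec0\},\qquad N_A(t)=\#\{i\in A:U_i<t\}.$$
With $s=\widehat s$, we have $c_{n,g}\ge\mathbb P(R_I<k)$, with equality for tie-free scores.

The neighbours of the test point that are missing from calibration form the set
$$J=\{-(g\wedge\lfloor\ell_n\rfloor),\dots,-1\}\cup\{1,\dots,\lfloor\ell_n\rfloor\}.$$
Let $\mathcal W_n$ be the convex set of probability densities supported on $[\tau-\delta_n,\tau+\delta_n]$ and bounded by $n\delta_n$. For fixed $s$ and $\varpi\in\mathcal W_n$, put
$$M(s,\varpi)=\mathbb E\big[\varpi(U_0)\,\#\{j\in J:0\prec j\}\big]\in[0,|J|].$$

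**Proposition 1.** *Assume (A1) and $|k-\tau n|\le\log^2n$. For large $n$, there is a measurable choice $s\mapsto\varpi_s\in\mathcal W_n$ such that*
$$k-n\,\mathbb P(R_I<k)=\mathbb E\,M(\widehat s,\varpi_{\widehat s})-\alpha|J|+O\big((\log n)^{2/3}\big). \tag{3}$$
*The remainder is uniform over processes, training rules and $g$.*

The shortfall thus counts the excess of large scores among the missing neighbours, given that the test score lies near the threshold.

### 4.4. Auxiliary Lemmas

Assume (A1). Let $\alpha_0=\min(\alpha,\tau)/2$, and choose $b=\lceil C_0\log n\rceil$ so that $B\rho^b\le n^{-100}$. Put $h=C_1\sqrt b$, with $C_1$ sufficiently large, and $H=\sqrt n/\log n$.

**Lemma 1** (Block moments). *For fixed $s$ and $t\in[\alpha_0,1-\alpha_0]$, let $T_r=\sum_{i=1}^r(\mathbf 1\{U_i<t\}-t)$. There are $c,C>0$, depending only on $\alpha,B,\rho$, such that*
$$\mathbb ET_r^2\ge cr-C,\qquad \mathbb ET_r^4\le Cr^2,\qquad|\mathbb E\,T_r(T_{2r}-T_r)|\le C.$$

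**Lemma 2** (Fourier decay). *Let $A$ be an interval with $n/4\le|A|\le n$. Suppose that $s$ and $t\in[\alpha_0,1-\alpha_0]$ are determined by observations at distance greater than $b$ from $A$. Let $\xi$ be determined by observations outside $A$, with $|\xi|\le1$. Then*
$$\big|\mathbb E\,\xi e^{\mathrm i\theta N_A(t)}\big|\le Cn^{-9},\qquad H^{-1}\le|\theta|\le h^{-1}.$$

For $0\le a\le n$, let $A_a=\{-a,\dots,n-a\}\setminus\{0\}$. Call $a$ *interior* if $5b\le a\le n-5b$. For $g\le b$, define two sets of size $b+g$:
$$D=\{-g,\dots,-1\}\cup\{1,\dots,b\},\qquad D_a=\{-a-b-g,\dots,-a-1\}.$$

**Lemma 3** (Switching, after [4]). *Let $g\le b$ and fix $s$.*

*(a) If $a$ is uniform on $\{0,\dots,n\}$ and independent of the data, then $R_{A_a}$ is uniform on that set.*

*(b) For interior $a$, the laws of $R_{A_a\setminus D}$ and $R_{I\setminus D_a}$ are within $2n^{-100}$ in total variation.*

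*(c) If $A$ differs in $O(b)$ indices from $I$ or from an interior $A_a$, then $R_A$ is within $O(b/n)$ of the uniform law on $[0,n]$ in Kolmogorov distance. For $A\subset I$, this also holds with a trained score.*

## 5. Outline of the Proofs

*Upper bounds.* A randomly chosen member of a block of $n+1$ observations has uniform rank, and it usually has neighbours on both sides. The test point lacks its later neighbours, and a buffer removes its earlier ones too. Lemma 3 exchanges these neighbours for distant observations. Lemma 2 lets us smooth the coverage indicator over almost $\sqrt n$ ranks, after which the exchange can be evaluated by Taylor expansion. The relevant test scores have probability about $n^{-1/2}$, so dependence matters up to lag $\ell_n$.

*Lower bounds.* We make scores near the threshold occur only in the middle of long runs of large scores. Inserting a run of length $2r$ directly creates dependence at lag $2r$ and loses the factor of two. For Theorem 1, we instead read one word of coins from both ends. This produces the same run with no dependence beyond lag $r$. For Theorem 2, we place scores near the threshold just after a large deviation in the number of large scores. This leaves every conditional variance unchanged.

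## 6. Numerical Illustration

Take marginally Gaussian standardized errors and $\alpha=0.1$. Then $\bar p\approx0.370$, and the constant without a buffer is $\Gamma(0)\approx0.270$. The table evaluates (2) at the values of $\rho$ used in [2]. It contains no simulation.

| $\rho$ | $x_1$ | $\Gamma(1)$ | $\Gamma(1)/\Gamma(0)$ |
|---|---|---|---|
| 0.30 | 1.000 | 1.170 | 4.3 |
| 0.70 | 0.783 | 0.953 | 3.5 |
| 0.85 | 0.651 | 0.821 | 3.0 |
| 0.90 | 0.596 | 0.766 | 2.8 |

## 7. Discussion

### 7.1. Relation to Earlier Work

For the procedure of [2], Theorem 1 replaces the whole penalty by $(2(1-\alpha)+o(1))\ell_n/n$. Theorem 2(iii) shows that the order $\log n/n$ cannot be reduced for polynomially accurate studentized scores. Without a buffer, the upper bound of this order is due to [4]. Theorem 1 lowers their pretrained constant from $2$ to the optimal value $1-\alpha$ and covers trained scores as well.

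Lemma 3 adapts the switching argument of [4]. The telescoping in Lemma 2 follows Stein [8] and Tikhomirov [9]; see also Heinrich [10]. The variance argument in Lemma 1 uses the known link between bounded fluctuations and periodicity [11]. The example for Theorem 2 combines hidden states of equal conditional variance, as in Experiment 4 of [2], with the two-point decomposition familiar from Skorokhod embedding.

### 7.2. Limitations and Future Work

Lemma 1 uses compactness, so the sample-size threshold in Corollary 1 is not explicit. The examples in Theorem 2(ii) may need a large $B$. The accuracy $n^{-1/2}$ there requires a training sample much larger than $n$ when kernel estimators are used. The exact constant for those estimators under proportional splits remains open.

## 8. Conclusions

Under geometric β-mixing, each of the first $\ell_n$ observations discarded before the test point adds, to leading order, $(1-\alpha)/n$ to the worst-case shortfall. Under the conditions of Theorem 2, martingale errors can make the relative cost of the buffer larger still. In both settings, no test buffer improves on the leading worst-case constant of the contiguous procedure.

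## Theoretical Supplement

Throughout, $n$ is large. We repeatedly use *decoupling*: groups of observations in $r$ successive time intervals, at mutual distance at least $b$, are within $rn^{-100}$ of independence in total variation. Once $A$ and the training sample are decoupled from the test point, $R_A=N_A(U_0)$ almost surely.

For fixed $s,t$ and $A$ contained in an interval of length $2n$,
$$\mathbb P\big(|N_A(t)-|A|t|>n\delta_n/4\big)=O(n^{-9}). \tag{4}$$
To see this, split $A$ into residue classes modulo $b$, decouple within each class, and apply Hoeffding's inequality. The resulting exponent is of order $\log^3n$.

### S1. Proof of Lemma 1

The lag-$j$ covariance is $O(\rho^j)$. This gives the third bound, and also $|\mathbb ET_r^2-rv|\le C$, where $v$ is the long-run variance. A product of four centered indicators with successive index gaps $d_1,d_2,d_3$ has expectation $O(\rho^{\max d_i}+\rho^{d_1+d_3})$. Summing gives the fourth-moment bound.

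It remains to bound $v$ below. Consider the stationary laws on $\{0,1\}^{\mathbb Z}$ that satisfy (A1) and have mean in $[\alpha_0,1-\alpha_0]$. This set is weakly compact, because each $\beta(j)$ is lower semicontinuous. The function $v$ is continuous on it, so it suffices to exclude $v=0$.

If $v=0$, then $(T_r)$ is bounded in $L^2$. A weak limit point $G$ of its Cesàro means satisfies $T_1=G-G\circ\mathsf S$, where $\mathsf S$ is the shift. Since $T_1+t$ is an integer, $f=e^{2\pi\mathrm iG}$ satisfies $f\circ\mathsf S=e^{2\pi\mathrm it}f$. Hence $\mathbb Ef=0$, while $|\mathbb E[\bar f\,(f\circ\mathsf S^j)]|=1$ for every $j$. This contradicts mixing. ∎

### S2. Proof of Lemma 2

First fix $s,t$. Let $T^{(1)},T^{(2)},\dots$ be the centered counts in consecutive blocks of length $b$. Set
$$\zeta_j=e^{\mathrm i\theta T^{(j)}}-1,\qquad w^2=\mathbb E|\zeta_1|^2,\qquad a_r=\mathbb E\,\zeta_1\cdots\zeta_r,\qquad Q=\lceil10\log_2n\rceil.$$
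For large $C_1$, Lemma 1 and Taylor expansion give $w^2\asymp\theta^2b$, $w\le C/C_1\le1/4$, and
$$a_1=-w^2/2+O(w^3),\qquad a_2=O(w^2/b+w^3).$$
For any $r\le2Q$ distinct blocks, separate odd and even indices by Cauchy–Schwarz and then decouple. Since $|\zeta_j|\le2$, this gives
$$\mathbb E|\zeta_{j_1}\cdots\zeta_{j_r}|\le w^r+O(n^{-29}). \tag{5}$$

Write $P_{u,v}=\prod_{j=u}^v(1+\zeta_j)$, which has modulus one. Successive expansion yields
$$P_{1,v}=\sum_{r=0}^{Q-1}\zeta_1\cdots\zeta_rP_{r+2,v}+\zeta_1\cdots\zeta_QP_{Q+1,v}. \tag{6}$$
Block $r+1$ is absent from the $r$-th summand. Decoupling and (5) therefore show that $f_v=\mathbb EP_{1,v}$ satisfies
$$f_v=f_{v-1}+\sum_{r=1}^{Q-1}a_rf_{v-r-1}+O(n^{-10}),\qquad v>Q.$$
Use this equation at $v-1$ to substitute for $f_{v-2}$. For $v>Q+1$,
$$f_v=(1+a_1)f_{v-1}+\sum_{r=2}^Qa_r'f_{v-r-1}+O(n^{-10}),$$
where $a_r'=a_r\mathbf 1\{r<Q\}-a_1a_{r-1}$.

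Since $w^2\ge c/n$, for large $C_1$ and $n$ we have $|1+a_1|\le1-3w^2/8$ and $\sum_r2^r|a'_r|\le w^2/8$. Induction from $|f_v|\le1$ gives
$$|f_v|\le(1-w^2/4)^{v-Q-1}+Cvn^{-10}.$$
As $n\theta^2\ge\log^2n$, it follows that $|f_v|\le Cn^{-9}$ for $n/(8b)\le v\le n$, uniformly in $s,t$.

Now allow random $s,t$. Divide $A$ into $v$ full blocks, and absorb the leftover indices and the centering phase into $\xi$. Apply (6) from the left and then from the right. The main terms are
$$\xi\,\zeta_1\cdots\zeta_r\,P_{r+2,v-r'-1}\,\zeta_{v-r'+1}\cdots\zeta_v,\qquad0\le r,r'<Q.$$
The blocks in the middle factor can be decoupled from everything else. Integrating them out gives $f_{v-r-r'-2}=O(n^{-9})$, evaluated at $(s,t)$. Because $(s,t)$ can be decoupled from $A$, bound (5) still holds with $w$ replaced by $1/4$. The expectations of the main terms therefore sum to $O(n^{-9})$. Each remainder contains at least $Q$ factors $\zeta_j$, and together they contribute $O(n^{-10})$. ∎

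### S3. Proof of Lemma 3

Part (a) follows from stationarity, because the ranks in a block form a permutation.

Both sets in (b) consist of $\{-a,\dots,-g-1\}$ and an interval of length $n-a-b$. The latter can be decoupled from the former together with the test point. After decoupling, the two counts have the same law.

By (b), for each interior $a$, the counts $R_I$ and $R_{A_a}$ can be coupled within $2b$ of each other, outside an event of probability $2n^{-100}$. Averaging over $a$ and using (a) proves (c) for $I$. The coupling then proves it for each interior $A_a$. Changing $O(b)$ indices changes a count by $O(b)$. For a trained score, delete the first $b$ calibration indices and decouple the training sample. ∎

### S4. Proof of Proposition 1

We may assume $g\le b$. Indeed, for all $g\ge b$, the test point is within $n^{-100}$ of being independent of the training and calibration data, and $J$ is the same.

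*Step 1: two smoothing scales.* Let $T$ be an independent variable with an even Schwartz density whose Fourier transform is supported in $[-1,1]$. Put $\psi(u)=\mathbb P(hT>u)$. Let $K$ be a real even Schwartz function whose Fourier transform equals one on $[-1,1]$, and put $\Psi=\psi*H^{-1}K(\cdot/H)$. Then $\Psi(u)+\Psi(-u)=1$ and
$$|\Psi(u)-\mathbf 1\{u<0\}|+H|\Psi'(u)|+H^2|\Psi''(u)|\le C(1+|u|/H)^{-4}. \tag{7}$$
The Fourier transforms of $\psi-\Psi$ and $\psi'-\Psi'$ are bounded by $CH$ and supported in $H^{-1}\le|\theta|\le h^{-1}$.

Fix $y$ with $|y-\tau n|\le2\log^2n$, and write $\Phi(A)=\mathbb E\Psi(R_A-y)$. For any trained score,
$$\mathbb E\psi(R_I-y)=\Phi(I)+O(n^{-2}). \tag{8}$$
On $\{U_0\in[\alpha_0,1-\alpha_0]\}$, this follows from Fourier inversion and Lemma 2, applied to the middle half of $I$. On the complement, decoupling and (4) give $|R_I-y|\ge cn$ outside probability $O(n^{-9})$, and we use the tails of $\psi$ and $\Psi$.

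*Step 2: deleting indices.* Fix $s$, and let $D'$ be the first $b$ indices of $I$. Let $(A,E)$ be $(A_a,D)$, $(I,D_a)$ or $(I,D')$, with $a$ interior. Obtain $F$ from $A$ by deleting all indices within distance $b$ of $E\cup\{0\}$. Define
$$\kappa_F(t)=-\mathbb E\Psi'(N_F(t)-y).$$
By Taylor expansion, (7) and Lemma 3(c),
$$\Phi(A)-\Phi(A\setminus E)=\mathbb E[R_E\Psi'(R_F-y)]+O\Big(\frac{b^2}{H^2}\cdot\frac Hn\Big).$$
Decoupling $F$ from $E\cup\{0\}$ gives
$$\Phi(A)-\Phi(A\setminus E)=-\mathbb E[R_E\,\kappa_F(U_0)]+o(1/n). \tag{9}$$

We next show that $n\kappa_F$ is close to a member of $\mathcal W_n$. By (7), $|\kappa_F|\le C/H$. The set $F$ contains an interval of length at least $n/4$, so Lemma 2 gives
$$\kappa_F(t)=-\mathbb E\psi'(N_F(t)-y)+O(n^{-8}),\qquad t\in[\alpha_0,1-\alpha_0].$$
The main term is nonnegative. By (4), it is $O(n^{-2})$ when $|t-\tau|>\delta_n$. For $t\notin[\alpha_0,1-\alpha_0]$, (4) and (7) give $|\kappa_F(t)|=O(n^{-2})$ directly. Finally, decoupling, Lemma 3(c) and integration by parts give
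$$n\int_0^1\kappa_F=1+O\Big(b\int|\Psi''|\Big)=1+O(b/H).$$
Restrict the positive part of $\kappa_F$ to $[\tau-\delta_n,\tau+\delta_n]$ and normalize it. The resulting density $\varpi_F$ lies in $\mathcal W_n$, and $\|n\kappa_F-\varpi_F\|_1=O(b/H)$. Since $R_E\le2b$, we may replace $\kappa_F$ by $\varpi_F/n$ in (9).

*Step 3: a fixed score.* The indices in $D_a$ can be decoupled from the test point. Hence (9) gives
$$n\{\Phi(I)-\Phi(I\setminus D_a)\}=-(b+g)\tau+o(1).$$
Combine this with Lemma 3(b) and with (9) for $(A_a,D)$. For some $\varpi_a\in\mathcal W_n$,
$$n\{\Phi(I)-\Phi(A_a)\}=\sum_{j\in D}\mathbb E[\varpi_a(U_0)(\mathbf 1\{j\prec0\}-U_0)]+o(1). \tag{10}$$
By (A1), the $j$-th summand is bounded in absolute value by
$$\min\{1,n\delta_n\beta(|j|)\}\le\min\{1,B\rho^{|j|-\ell_n}\log^2n\}.$$
The indices outside $J$ therefore contribute $O(\log\log n)$. Those in $J$ contribute $\alpha|J|-M(s,\varpi_a)+o(1)$.

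There are $O(b)$ noninterior values of $a$. For each, (4) and (7) show that $\Phi(I)$ and $\Phi(A_a)$ both equal $\tau+O(\delta_n)$. These values contribute $o(1/n)$ to the average of $\Phi(I)-\Phi(A_a)$. Moreover, Lemma 3(a), (7) and the symmetry of $\Psi$ give
$$\sum_{a=0}^n\Phi(A_a)=\sum_{r=0}^n\Psi(r-y)=y+O(1).$$
Let $\varpi_{s,y}$ be the average of $\varpi_a$ over interior $a$. Averaging (10) yields
$$y-n\Phi(I)=M(s,\varpi_{s,y})-\alpha|J|+O(\log\log n). \tag{11}$$
The construction of $\varpi_{s,y}$ is measurable in $s$.

*Step 4: a trained score.* Compare the actual law with the law under which the training sample is replaced by an independent copy. The two values of $\Phi(I\setminus D')$ differ by $O(n^{-100})$. Under either law, the Taylor expansion in Step 2 remains valid. Decoupling the three groups (training sample and $D'$), $F$ and $\{0\}$ gives
$$\Phi(I)-\Phi(I\setminus D')=-\sum_{j\in D'}\mathbb E\int_{U_j}^1\kappa_F(t)\,dt+o(1/n),$$
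where $\kappa_F$ is evaluated at $s=\widehat s$.

Each integral depends only on the training sample and observation $j$, and is bounded by $C/n$. Its expectation changes by at most $C\beta(r)/n$ between the two laws if $j$ is the $r$-th calibration index. These changes sum to $O(1/n)$. Thus (11) holds for trained scores with $M(s,\varpi_{s,y})$ replaced by $\mathbb EM(\widehat s,\varpi_{\widehat s,y})$.

*Step 5: removing the smoothing.* Let $G(u)=\mathbb P(R_I<u)$ and $\Delta=(\log n)^{2/3}$. Then $\mathbb E\psi(R_I-y)=\mathbb EG(y+hT)$. Monotonicity and Lemma 3(c) give
$$G(k-\Delta+hT)\le G(k)+\mathbf 1\{hT>\Delta\}(h|T|+Cb)/n.$$
The last term has expectation at most $C(h+bh^2/\Delta^2)/n=O(\Delta/n)$. Together with the symmetric argument, this gives
$$\mathbb EG(k-\Delta+hT)-C\Delta/n\le G(k)\le\mathbb EG(k+\Delta+hT)+C\Delta/n.$$
Apply (8) and Step 4 at $y=k\pm\Delta$. Since $M$ is linear in the density, a suitable convex combination of $\varpi_{s,k-\Delta}$ and $\varpi_{s,k+\Delta}$ satisfies (3). ∎

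### S5. Proof of Theorem 1 and Corollary 1

Part (i) follows from (3), because $0\le M\le|J|$ and $|J|=\ell_n+g\wedge\ell_n+O(1)$. We prove (ii).

*Construction.* For each $c\in\mathbb Z$ and $r\ge1$, take an independent word of $r+1$ independent coins. Its first and last coins succeed with probability $\eta_r=\eta r^{-4}$, where $\eta$ is small. The other coins succeed with probability $\rho$. For $1\le u\le r$, the word

- flags site $c-r+u-1$ if its first $u$ coins succeed;
- flags site $c+r-u+1$ if its last $u$ coins succeed.

The word is *complete* if all its coins succeed. It then flags the $r$ sites on each side of $c$.

Set $L_i=0$ if site $i$ is flagged or no word centered at $i$ is complete. Otherwise, let $L_i$ be the largest $r$ for which word $(i,r)$ is complete. The probability $f$ of being flagged is at most $2\sum_r r\eta_r$. Words centered at $i$ do not flag $i$, so for small $\eta$,
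$$\mathbb P(L_0\ge r)\ge\tfrac12\eta_r^2\rho^{r-1}. \tag{12}$$

Given all the words, draw the $u_i$ independently and uniformly from
$$\big(\mathbb P(L_0>r),\ \mathbb P(L_0\ge r)\big),\qquad r=L_i. \tag{13}$$
If $L_i\ge1$, put $Z_i=\tau\pm u_i/2$, with an independent fair sign. These values fill an interval of length $\mathbb P(L_0\ge1)$ centered at $\tau$. For small $\eta$, this interval lies in $(0,1-f)$. If $i$ is flagged, draw $Z_i$ uniformly from $(1-f,1)$. At every other site, draw $Z_i$ uniformly from the rest of $[0,1]$. Then $Z_i$ is uniform, and the identity score is tie-free.

*Mixing.* Total variation is subadditive over independent components. It therefore suffices to sum, over words, the dependence between their outputs at sites $\le0$ and at sites $\ge j$.

The output of word $(c,r)$ at site $c+e$ uses only coins with indices between $e+1$ and $e+r+1$. If $j>r$, the two sides use disjoint coins and the word contributes nothing.

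Suppose $j\le r$. Let $\lambda,\lambda'$ be the lengths of the word's initial and terminal runs of successes. Their joint law agrees with the product of their marginals on $\{\lambda+\lambda'\le r-1\}$, because there the two values are determined by disjoint coins. The complement requires all but at most one coin to succeed. The two laws are therefore within $(r+1)\eta_r\rho^{r-2}$ in total variation. Passing to the product law changes the dependence across the gap by at most three times this amount.

Under the product law, the two runs contribute separately; we count the output at $c$ with the initial run. If the possible sites of a run meet both sides of the gap, its output on one side is zero unless its length exceeds $j$. Each run thus contributes at most $2\eta_r\rho^{j-1}$.

A word consequently contributes at most $Cr\eta_r\rho^j$. For each $r$, at most $2r$ words meet both sides. Hence, for small $\eta$,
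$$\beta(j)\le C\rho^j\sum_rr^2\eta_r\le B\rho^j.$$

*Coverage.* If $|Z_0-\tau|\le\delta_n$, then (12) and (13) give
$$\eta^2(L_0+1)^{-8}\rho^{L_0}\le4\delta_n,$$
so $L_0\ge\ell_n-C\log\log n$. Every site $j$ with $0<|j|\le L_0$ is flagged and has $Z_j>Z_0$. Thus $M=|J|-O(\log\log n)$ for every $\varpi\in\mathcal W_n$, and (3) shows that the first inequality is attained. Placing flagged scores in $(0,f)$ instead gives $M=O(\log\log n)$, which attains the second.

Corollary 1 follows by applying (3) and the first example to the stated ranks. ∎

### S6. Proof of Theorem 2 and Corollary 2

Training samples for which (E) fails contribute $o(\ell_n)$ to (3). It therefore suffices to bound $M(s,\varpi)$ uniformly over $\varpi\in\mathcal W_n$ and fixed scores $s$ of accuracy $e_n$.

Let $\widetilde{\mathbb P}$ have density $\varpi(U_0)$ with respect to $\mathbb P$. Near level $\tau$, the quantiles of $s(Z_0)$ and $S_0$ differ by $O(e_n)$. Hence
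$$\widetilde{\mathbb P}\le n\delta_n\mathbb P,\qquad|S_0-q|\le C(e_n+\delta_n)\quad\widetilde{\mathbb P}\text{-a.s.} \tag{14}$$

*Part (i).* There is a deterministic $q_n\to q$ such that, under $\widetilde{\mathbb P}$, the relation $0\prec j$ implies $S_j\ge q_n$. By (A2′) and Markov's inequality, this last event has conditional $\mathbb P$-probability at most $p_n=\min(1,q_n^{-2})$ given the past. The density $\varpi(U_0)$ depends only on observation $0$. The positive indices in $J$ therefore contribute at most $(\bar p+o(1))\ell_n$ to $M$.

There are $g'=(\gamma+o(1))\ell_n$ negative indices. If $x_\gamma=1$, bound their contribution by $g'$. Otherwise, fix $x\in(x_\gamma,1)$. By Chernoff's bound, the $\mathbb P$-probability that at least $xg'$ of them have $S_j\ge q_n$ is at most
$$\exp\{-g'\,\mathrm{KL}(x\|p_n)\}\le n^{-1/2-c}$$
for some $c>0$. By (14), the $\widetilde{\mathbb P}$-probability tends to zero. Letting $x\downarrow x_\gamma$ gives $M\le(\bar p+\gamma x_\gamma+o(1))\ell_n$. Now apply (3).

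*Construction: the marginal laws.* Fix $\rho_1<\rho$ and then a small $\epsilon'>0$. Choose a short interval $\mathcal I$ around $q$ such that $\nu=\mu(\cdot\mid\mathcal I)$ has second moment $q^2$. Call a score *high* if it lies above $\mathcal I$, and put $\mu'=\mu(\cdot\mid\mathcal I^c)$.

Condition $\mu$ on each of the intervals
$$(0,\epsilon')\qquad\text{and}\qquad\big((q\vee1)+\epsilon',\ (q\vee1)+2\epsilon'\big).$$
Let $\mu_1$ be the mixture of these two laws that has the same second moment as $\mu'$. For small $\eta$, we can write $\mu'=\eta\mu_1+(1-\eta)\mu_0$, where $\mu_0\le2\mu'$ is a probability law with that same second moment. Put $p_v=\mu(\mathcal I^c)\mu_v(\text{high})$ for $v=0,1$. If $\mathcal I$ and $\eta$ are small enough, then
$$|p_0-\alpha|\le\epsilon',\qquad p_0<p_1<\bar p,\qquad p_1=\bar p-O(\epsilon').$$
Since $\rho_1<\rho$, we also have $\gamma\,\mathrm{KL}(x_\gamma\|p_1)\le\log(1/\rho_1)$ for small $\epsilon'$.

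For $u\in(0,1]$, let $\mathcal I_u\subset\mathcal I$ be the interval around $q$ with $\nu$-mass $u$ and conditional second moment $q^2$. These intervals exist and are nested, because the density is positive. Put $u(x)=\inf\{u:x\in\mathcal I_u\}$. If $S\sim\nu$, then $u(S)$ is uniform and $\mathbb E[S^2\mid u(S)]=q^2$. Continuity of the density gives $u(x)\le C|x-q|$. Let $\nu_u$ be the conditional law of $S$ given $u(S)=u$.

*Construction: the process.* Let $\Theta_i=\max(\omega_{i-d+1},\dots,\omega_i)$, where the $\omega_i$ are independent Bernoulli variables chosen so that $\mathbb P(\Theta_i=1)=\eta$. For a sufficiently large fixed $d$,
$$\mathbb P(\Theta_j=1\text{ for all }|j|\le r)\ge(\eta/d)^{\lceil(2r+1)/d\rceil}\ge ce^{-\epsilon'r}.$$
Independently, declare each site *central* with probability $\mu(\mathcal I)$. At a noncentral site, draw $S_i$ from $\mu_{\Theta_i}$. Central scores will lie in $\mathcal I$. Given $\Theta$, sites are therefore high independently, with probabilities $p_{\Theta_i}$.

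For $r\ge1$, let $G_i^r$ be the event that both of the following occur:

- at least a fraction $x_\gamma$ of the $\lfloor\gamma r\rfloor$ sites preceding $i$ are high;
- an independent coin of success probability $\rho_1^r\exp\{\lfloor\gamma r\rfloor\mathrm{KL}(x_\gamma\|p_1)\}\le1$ succeeds.

Let $G_i^0$ be the sure event. Chernoff's bound gives $\mathbb P(G_i^r\mid\Theta)\le\rho_1^r$. If $\Theta=1$ on the inspected sites, Cramér's theorem shows that this probability is $\rho_1^re^{-o(r)}$.

Let $L_i$ be the largest $r\ge1$ such that $G_i^r$ holds and $\Theta=1$ on $[i-r,i+r]$, with $L_i=0$ if there is none. Then
$$c(\rho_1e^{-2\epsilon'})^r\le\mathbb P(L_0\ge r)\le C\rho_1^r. \tag{15}$$
Draw $u_i$ as in (13). It is uniform and independent of whether site $i$ is central. At a central site, draw $S_i$ from $\nu_{u_i}$. The marginal law of $S_i$ is then exactly $\mu$.

Condition on $\Theta$, all variables at earlier sites, and $u_i$. The law of $S_i$ is then
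$$\mu(\mathcal I)\nu_{u_i}+\mu(\mathcal I^c)\mu_{\Theta_i},$$
which has second moment one and is uniformly sub-Gaussian. Multiply the $S_i$ by independent fair signs to obtain $\varepsilon_i$. Take $\sigma\equiv1$, any $\beta_0$ and $m$, and i.i.d. covariates independent of the errors. This defines a stationary SFPLM satisfying (A2′). The conditional law of $\varepsilon_0$ given the past and the covariates is atomless, so studentized absolute residuals are tie-free.

*Mixing.* Index the independent random inputs by their sites. The event $G_i^r$ depends on inputs in $(i-r-d,i]$. Checking that $\Theta=1$ on $[i-r,i+r]$ uses inputs in $(i-r-d,i+r]$. Define
$$\Xi=\max\{i+r:i\le0,\ r\ge0,\ G_i^r\text{ holds}\}.$$
This variable is finite, nonnegative and determined by inputs up to time $0$. On $\{\Xi=z\}$, the observations up to time $0$ are functions of inputs up to time $z$.

Let $\mathcal B_z$ be the event that $G_{i'}^{r'}$ holds for some $i'\ge j$ and $r'\ge0$ with $i'-r'-d<z$. Outside $\mathcal B_z$, the observations from time $j$ onward coincide with a function of inputs after time $z$. Consequently,
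$$\beta(j)\le\mathbb P(\mathcal B_\Xi)+\sum_z\mathbb P(\Xi=z)\,\mathbb P(\mathcal B_z).$$
Each of the two terms requires events $G_i^r$ and $G_{i'}^{r'}$ with $i\le0$, $i'\ge j$ and $r+r'>i'-i-d$. In the second term, the events belong to independent copies.

Fix $i,i'$ and put $v=i'-i$. The possibility $r'\ge v$ has probability $O(\rho_1^v)$. If $r'<v$, the two events inspect disjoint sites and are independent given $\Theta$, so their joint probability is at most $\rho_1^{r+r'}$. Summing over $r,r',i,i'$ gives
$$\beta(j)\le C\sum_{v\ge j}v^2\rho_1^v=O(\rho^j).$$

*Part (ii).* Put $\vartheta=\log(1/\rho)/\log(e^{2\epsilon'}/\rho_1)<1$. By (14), under $\widetilde{\mathbb P}$, site $0$ is central and $u_0\le C\delta_n$. Then (13) and (15) give $L_0\ge(\vartheta-o(1))\ell_n$. They also give, with (14),
$$\widetilde{\mathbb P}(L_0>\ell_n)\le Cn\delta_n\rho_1^{\ell_n}\to0.$$

For large $n$, every high site $j$ satisfies $0\prec j$. Given $\Theta$ and the inputs up to time $0$, each site $1\le j\le L_0$ is high with probability $p_1$. By the definition of $L_0$, at least $x_\gamma\lfloor\gamma L_0\rfloor$ of the preceding $\lfloor\gamma L_0\rfloor$ sites are high. When $L_0\le\ell_n$, all but $o(\ell_n)$ of these sites belong to $J$. Hence
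$$M\ge\{\vartheta(p_1+\gamma x_\gamma)-o(1)\}\ell_n.$$
By (3),
$$\liminf\Lambda_n\ge\vartheta(p_1+\gamma x_\gamma)-\alpha(1+\gamma).$$
This exceeds $\Gamma(\gamma)-\epsilon$ if $\rho_1$ is close enough to $\rho$ and $\epsilon'$ is then chosen small enough.

*Part (iii).* Use the construction with $\gamma=0$, whatever the actual buffer. Then observation $0$ is determined by $\Theta$ and the inputs at site $0$. Given these, each other site $j$ is high with probability $p_{\Theta_j}$. By (13)–(15), under $\widetilde{\mathbb P}$ we have $L_0\ge c_a\ell_n$ for large $n$, where $c_a\in(0,1)$ can be chosen uniformly over small $\epsilon'$. Therefore
$$M-\alpha|J|\ge\{c_a(p_1-\alpha)-2\epsilon'-o(1)\}\ell_n.$$
The constant is positive for small $\epsilon'$, and (3) completes the proof.

*Corollary 2.* The ratio follows from parts (i) and (ii). If $q\le1$, then $x_1=\bar p=1$. If $q>1$, then $x_1>\bar p$. As $\alpha\to0$, we have $\bar p\to0$, and $\mathrm{KL}(K\bar p\|\bar p)\to0$ for every fixed $K>1$. Hence $x_1/\bar p\to\infty$, and the ratio is at least $1+x_1/\bar p$. ∎
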